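# Adaptive Dimensionality Reduction in Neural Networks That Obey Dale's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

By Dale's law, all synapses made by a neuron have the same sign. This law was one reason why Pehlevan and Chklovskii introduced interneurons into their three networks for adaptive dimensionality reduction, but their theory leaves the signs free. Here, we determine what these networks compute when the signs are enforced. Suppose that there are $k$ principal neurons and that $m$ input eigenvalues, of comparable size, exceed the threshold $\alpha$. Then i) the soft-thresholding network has signal variance of order $\min(k,m^{4/3})$ instead of $\min(k,m)$; ii) the hard-thresholding network, given enough neurons, becomes an equalizer, with output eigenvalues at mean distance $\Theta(m^{-1/3})$ from $2\alpha$; iii) the equalizing network remains exactly solvable, and its optima split the principal neurons into ON and OFF cells, although all neurons are linear. In the online setting, we prove local stability of the first and third solutions under averaged, sign-constrained Hebbian learning. An ON/OFF code for $p$ components can be a fixed point only with at least $p+1$ interneurons. This number suffices for every input if and only if a Hadamard matrix of order $p+1$ exists.

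## 1 Introduction

A neuron typically excites all of its targets or inhibits all of them. Linear models of sensory processing usually ignore this constraint, expecting that it affects the wiring but not the computation. In a normative theory this expectation can be tested, because the constraint changes the objective function.

Pehlevan and Chklovskii [1] derived three Hebbian/anti-Hebbian networks that soft-threshold, hard-threshold or equalize the eigenvalues of the input covariance matrix. Two of them contain interneurons. The authors point out, however, that they cannot call one population excitatory and the other inhibitory, because their weights take both signs. Later analyses of similarity matching networks, including local stability [2] and global stability of the principal subspace network [3], also allow both signs.

Sign constraints have been studied in nonlinear networks since Földiák [4], who set lateral weights to zero when they changed sign. Seung and Zung [5] gave such rules a minimax formulation. The closest work to ours is by Seung [6], who derived a network obeying Dale's law and showed that its interneurons impose a copositivity constraint on output correlations. Two questions remain:

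1. What are the optima? The networks of [5, 6] also constrain activities to be nonnegative, and have no counterpart of the spectral solutions of [1].
2. How many neurons does Dale's law cost? Signs can be fixed by building paired ON and OFF channels into a network, see e.g. [7], but this does not tell us whether pairing is necessary or optimal.

In this paper, we keep the linear neurons and the objectives of [1] and constrain only the signs of the recurrent synapses. The three networks respond differently:

1. With direct lateral inhibition, ON/OFF pairs are not optimal. Codes built from finite geometries outperform them by an unbounded factor, and we prove that this factor has the best possible order, $m^{1/3}$.
2. In the hard-thresholding network, it is the interneurons that gain this factor. They erase the differences between the principal eigenvalues.
3. In the equalizing network, ON/OFF splitting is forced. When the principal neurons limit the output dimension, a stable circuit needs exactly two principal neurons and two interneurons per component.

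Section 2 treats the offline setting, Section 3 the online setting, and Section 4 gives examples. All proofs are in the Supplementary Material.

## 2 Sign-constrained dimensionality reduction in the offline setting

As in [1], the matrices $X\in\mathbb R^{n\times T}$, $Y\in\mathbb R^{k\times T}$ and $Z\in\mathbb R^{l\times T}$ hold the activities of inputs, principal neurons and interneurons. We divide them by $\sqrt T$, so that inner products of rows are covariances. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C=XX^\top$, and put $\lambda_j=0$ for $j>n$. We assume that $\alpha>0$ is not an eigenvalue and that $m\ge1$ eigenvalues exceed it. Define

$$D=X^\top X-\alpha I_T,\qquad d_j=\max(\lambda_j-\alpha,0),$$

and let $\Pi_p$ project onto the top $p$ eigenvectors of $D$. Matrix norms are Frobenius norms. The operations $[V]_+=\max(V,0)$, $[V]_-=[-V]_+$, $|V|$ and $\circ$ act entrywise, and $(V;W)$ denotes vertical stacking.

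Each recurrent weight in [1] is a positive multiple of an entry of $YY^\top$, $YZ^\top$ or $ZZ^\top$. Such a covariance $V$ enters the objective through $\|V\|^2=\max_W\,(2\langle W,V\rangle-\|W\|^2)$, where $W$ holds the weights [2, 5]. Synapses from principal neurons to interneurons carry $+W$, and all other recurrent synapses carry $-W$. Dale's law is therefore the constraint $W\ge0$, and

$$\max_{W\ge0}\,\big(2\langle W,V\rangle-\|W\|^2\big)=\|[V]_+\|^2 .$$

We make this replacement in each objective of [1] and drop constant terms. Activities remain signed deviations from a baseline. Feedforward weights remain free, which is equivalent to supplying the input in two copies, $X$ and $-X$.

We call $Y$ *balanced* if, for every unit vector $e$, its rows that are positive multiples of $e$ have the same total squared norm as those that are negative multiples of $e$. In a balanced code, every ON response is matched by an exactly opposite OFF response.

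### 2.1 Soft-thresholding: amplification by the cube root of the dimension

The first problem becomes

$$\min_Y L_1(Y),\qquad L_1(Y)=-2\operatorname{Tr}(YDY^\top)+\|[YY^\top]_+\|^2 .\tag{1}$$

Write $\Psi_k(D)=-\min L_1$. Without the sign constraint, the value is $\sum_{j\le k}d_j^2$ [1]. A balanced code has $\|[YY^\top]_+\|^2=\frac12\|YY^\top\|^2$, so it achieves at most $2\sum_j d_j^2$.

**Theorem 1.** *Let $r=\lceil k^{3/4}\rceil$. Then*

$$\frac1{150}\sum_{j\le r}j^{1/3}d_j^2\;\le\;\Psi_k(D)\;\le\;7\Big(\sum_{j\le r}d_j^{3/2}\Big)^{4/3}.\tag{2}$$

*This holds for any symmetric $D$, with $d_j$ its positive eigenvalues padded by zeros. Every optimum satisfies $\|[YY^\top]_+\|^2=\Psi_k(D)$ and*

$$\|Y\Pi_m\|^2=\Theta\big(d_1\min(k,m^{4/3})\big),\tag{3}$$

*where the implied constants depend only on an upper bound for $d_1/d_m$.*

**Remark 1.** By Hölder's inequality, the two sides of (2) differ by at most a factor $O((1+\ln r)^{1/3})$. They agree up to constants when $d_1/d_m$ is bounded, and for every power law $d_j=j^{-s}$ with $s\ne2/3$. For a power law, the total squared lateral weight stays bounded as $m,k\to\infty$ if and only if $s>2/3$. Without Dale's law the condition is $s>1/2$.

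### 2.2 Hard-thresholding: collapse to equalization

The second problem becomes

$$\min_Y\max_Z\;-2\operatorname{Tr}(YDY^\top)+2\|[YZ^\top]_+\|^2-2\alpha\|Z\|^2-\|[ZZ^\top]_+\|^2 .\tag{4}$$

Without the sign constraint, the top $m$ eigenvalues pass through unchanged [1]. For symmetric $E$, write $\operatorname{abs}(E)=(E^2)^{1/2}$.

**Theorem 2.** *Assume $k\ge2m$ and $l\ge m^{4/3}$. Then (4) has a balanced optimum. Every optimum satisfies $Y=Y\Pi_m$ and*

$$\frac27\Big(\sum_j d_j^3\Big)^{2/3}\le\operatorname{Tr}\Big(D\operatorname{abs}\big(Y^\top Y-2\alpha\Pi_m\big)\Big)\le2400\sum_j j^{-1/3}d_j^2 .\tag{5}$$

*In particular, if $d_1,\dots,d_m$ lie in a fixed interval $[a,b]$ with $a>0$, the mean distance of the top $m$ output eigenvalues from $2\alpha$ is $\Theta(m^{-1/3})$.*

### 2.3 Equalization: ON and OFF cells

For $\beta>0$, the third problem becomes

$$\min_Y\max_Z\;-\operatorname{Tr}(YDY^\top)+\|[YZ^\top]_+\|^2-\beta\|Z\|^2 .\tag{6}$$

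**Theorem 3.** *Let $l\ge1$, and let $k$ be even or at least $2m$. Put $p=\min(m,k/2)$ and assume $\lambda_p>\lambda_{p+1}$. Then $Y$ is an optimum of (6) if and only if*

$$Y^\top Y=2\beta\,\Pi_p\quad\text{and }Y\text{ is balanced.}\tag{7}$$

*If $k=2p$, the optima are, up to the order of the neurons, $Y=\sqrt\beta\,(V;-V)$, where the rows of $V$ form an orthonormal basis of the range of $\Pi_p$.*

**Remark 2.** Surplus neurons do not weaken the conclusion. However large $k$ is, every active neuron has a partner with which its correlation is exactly $-1$.

## 3 Online learning with sign-constrained Hebbian/anti-Hebbian rules

We run the online algorithms of [1] with one change: a recurrent weight that becomes negative is reset to zero, as in [4]. This rule is local. Following [2, 3], we study the synaptic dynamics averaged over a stationary input with $C\succ0$. Time is $t=\ln T$.

In this Section, $Y\in\mathbb R^{k\times n}$ holds the coefficients of the outputs on the unit-variance principal components of the input. Accordingly, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $D=\Lambda-\alpha I$. The matrix $A$ holds the feedforward weights acting on these components. The clipped velocity $\{V\}_W$ has entries $V_{ij}$ where $W_{ij}>0$, and $[V_{ij}]_+$ where $W_{ij}=0$. The equations below are projected dynamical systems, so they have unique, absolutely continuous local solutions [8].

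### 3.1 Online soft-thresholding

With symmetric lateral weights $N\ge0$, the averaged dynamics are

$$\dot A=Y\Lambda-A,\qquad \dot N=\{YY^\top-N\}_N,\qquad Y=S^{-1}A,\qquad S=\alpha I+N.\tag{8}$$

Clipping can destroy positive definiteness of $S$, which the neural dynamics need in order to settle. This does not happen near an optimum.

**Theorem 4.** *Assume $n>k$. Let $\mathcal O$ be the set of states $(A,N)=(Y\Lambda,[YY^\top]_+)$, where $Y$ minimizes $L_1$ on $\mathbb R^{k\times n}$. Then $S\succeq\lambda_nI$ on $\mathcal O$, and $\mathcal O$ is an asymptotically stable set of fixed points of (8).*

Theorem 1 applies to these minimizers. Thus the amplification (3) is also a property of stable states of the learning dynamics.

### 3.2 Online equalization

Rescale so that $\beta=1$. With weights $B\ge0$ of size $k\times l$ between principal neurons and interneurons, the averaged dynamics are

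$$\dot A=Y\Lambda-A,\qquad \dot B=\{YY^\top B-B\}_B,\qquad Y=S^{-1}A,\qquad S=\alpha I+BB^\top.\tag{9}$$

We call a fixed point *optimal* if its $Y$ satisfies (7). A Hadamard matrix is a square $\pm1$ matrix with orthogonal columns.

**Theorem 5.** *Let $k=2p$, with $p\le m$ and $\lambda_p>\lambda_{p+1}$.*

*(a) An optimal fixed point requires $l\ge p+1$. One exists with $l=p+1$ for every such spectrum if and only if there is a Hadamard matrix of order $p+1$.*

*(b) If $l=2p$, then for every such spectrum there is a Lyapunov stable optimal fixed point. All trajectories starting near it converge exponentially to optimal fixed points.*

*(c) If $p<m$ and $l<2p$, then every optimal fixed point is unstable.*

## 4 Numerical examples

The following values come from formulas rather than simulations. Take $d_1=\dots=d_m=1$ in (1). For each code below, at its best scale, $-L_1$ equals the total output variance.

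| $m$ | $k$ | Free signs | Best balanced code | Geometric code |
|---|---|---|---|---|
| 2 | 5 | 2 | 4 | $20/(7-\sqrt5)\approx4.198$ |
| 6 | 27 | 6 | 12 | 13.5 |
| 21 | 112 | 21 | 42 | 56 |
| 456 | 4617 | 456 | 912 | 2308.5 |

In the first row, the five neurons form a regular pentagon in the signal plane. The other rows use Lemma 2 with $q=2,3,8$. They achieve $k/2$, and no code exceeds $k$, by Lemma 1.

For the equalizing network, four interneurons can hold three ON/OFF pairs at a fixed point, whatever the spectrum. Five interneurons cannot hold four pairs when the four eigenvalues are equal.

## 5 Discussion and conclusions

Dale's law changes what the networks of [1] compute. Sign-constrained inhibition cannot penalize negative correlations, so neurons profit from becoming anticorrelated. Interneurons without lateral connections bound the variance in every direction and limit this profit to a factor of two, which forces ON/OFF pairs. Direct lateral inhibition penalizes only pairwise correlations and permits a factor of order $m^{1/3}$.

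ON/OFF splitting has previously been explained by the efficiency of nonlinear, spiking codes [9]. Theorem 3 gives a different mechanism, which requires neither rectification nor noise. It does not claim that the second cell of a pair carries additional information.

Several problems remain open. 1) We have not removed the logarithmic gap in (2) for arbitrary spectra. 2) Our stability results are local and concern the averaged dynamics. 3) We have not analyzed learning in the hard-thresholding network. 4) When $p=m$, we know only that the least number of interneurons allowing a stable optimum lies between $p+1$ and $2p$.

# Supplementary material

## I. THE POSITIVE PART OF A GRAM MATRIX

We need three lemmas. The first uses nonnegativity of the third moment of a nonnegative matrix, a classical tool [10]. Related arguments give cube-root bounds on graph eigenvalues [11]. The configurations in the second lemma, and the pentagon of Section 4, were used by Goldberg and Shaked-Monderer [12] to find large angles between semidefinite and nonnegative matrices.

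**Lemma 1.** *If $G\succeq0$ is $k\times k$ and $N=[G]_+$, then $\operatorname{Tr}G\le\sqrt k\,\|N\|$ and $\operatorname{Tr}G^3\le4\|N\|^3$.*

*Proof.* The matrices $G$ and $N$ have the same diagonal, which gives the first bound. Let $M=[G]_-$ and $H=N+M$, so that $N=(H+G)/2$ and $M=(H-G)/2$. Expanding,

$$4\operatorname{Tr}N^3-4\operatorname{Tr}M^3=\operatorname{Tr}G^3+3\operatorname{Tr}(HGH).$$

Here $\operatorname{Tr}M^3\ge0$ because $M$ has nonnegative entries, and $HGH\succeq0$. Hence $\operatorname{Tr}G^3\le4\operatorname{Tr}N^3\le4\|N\|^3$. ∎

**Lemma 2.** *For each prime power $q$ there is an orthogonal projector $P$ of size $v=(q+1)(q^3+1)$ and rank $\rho=q(q^2-q+1)$ such that $\|[P]_+\|^2=2\rho^2/v\le2\rho/q$.*

*Proof.* The collinearity graph of a generalized quadrangle of order $(q,q^2)$ is strongly regular, with $v$ vertices and degree $q(q^2+1)$. Its least eigenvalue is $-(q^2+1)$, with multiplicity $\rho$ [12, Section 4]. Let $P$ project onto this eigenspace.

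By strong regularity, $P$ is constant on the diagonal, on edges and on non-edges. Its trace gives the diagonal value $\rho/v$. The eigenvalue equation then gives $-\rho/(vq)$ on edges. Each vertex has $q^4$ non-neighbors and the rows of $P$ sum to zero, so the value on non-edges is $\rho/(vq^2)$. Each row of $[P]_+$ therefore has squared norm $2(\rho/v)^2$. Finally, $\rho/v=q/(q+1)^2\le1/q$. ∎

**Lemma 3.** *$Y$ is balanced if and only if $\|[Yu]_+\|^2=\frac12\|Yu\|^2$ for all vectors $u$.*

*Proof.* Choose a unit vector $e$ on each line spanned by a nonzero row of $Y$. Let $c_e$ be the total squared norm of the rows along $e$, minus that of the rows along $-e$. Then

$$2\|[Yu]_+\|^2-\|Yu\|^2=\sum_e c_e\,(e\cdot u)\,|e\cdot u| .$$

If $Y$ is balanced, the sum vanishes. Conversely, suppose that it vanishes identically, and fix $e$. Choose $u_0$ orthogonal to $e$ but to none of the other chosen vectors. Along $u=u_0+se$, all other terms are smooth near $s=0$, whereas $s|s|$ is not twice differentiable. Hence $c_e=0$. ∎

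## II. PROOF OF THEOREM 1 – SOFT-THRESHOLDING

Let $G=YY^\top$ have eigenvalues $g_1\ge g_2\ge\dots$, and let $N=[G]_+$. Since $\|N\|^2\ge\|Y\|^4/k$, the minimum of $L_1$ is attained.

*Upper bound.* Put $\Delta=(\sum_{j\le r}d_j^{3/2})^{2/3}$, so that $\Delta\ge r^{2/3}d_r\ge\sqrt k\,d_r$. The trace inequality, Hölder's inequality and Lemma 1 give

$$\operatorname{Tr}(YDY^\top)\le\sum_{j\le r}d_jg_j+d_r\operatorname{Tr}G\le(4^{1/3}+1)\,\Delta\,\|N\| .$$

Therefore $-L_1\le(4^{1/3}+1)^2\Delta^2\le7\Delta^2$.

*Lower bound.* We assign successive groups of eigenvectors of $D$ to separate groups of neurons. Rows in different groups are orthogonal, so the contributions to $-L_1$ add.

Group 0 is one neuron on the top eigenvector, and contributes $d_1^2$. For $h\ge1$, take $q=2^h$ in Lemma 2. Its parameters satisfy $v_h\le2\cdot16^h$ and $\frac34 8^h\le\rho_h\le8^h$. Put

$$n_h=1+\rho_1+\dots+\rho_h\le2\cdot8^h,\qquad n_0=1 .$$

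If $d_{n_h}=0$, omit group $h$. Otherwise write $P=\Phi\Phi^\top$ with $\Phi^\top\Phi=I$, and let the rows of $V_h$ be the eigenvectors numbered $n_{h-1}+1,\dots,n_h$. Give the group the activity $\sqrt s\,\Phi V_h$, with $s=qd_{n_h}/2$. Its contribution is at least

$$2s\rho_hd_{n_h}-2s^2\rho_h/q=\tfrac12q\rho_hd_{n_h}^2\ge\tfrac38\,16^hd_{n_h}^2 .$$

Let $h_*$ be the largest $h\ge0$ with $3\cdot16^h\le k$, or $0$ if there is none. Groups $0,\dots,h_*$ use at most $k$ neurons. Hence

$$\Psi_k(D)\ge\tfrac38\sum_{h\le h_*}16^hd_{n_h}^2 .$$

Since $k<48\cdot16^{h_*}$, we have $r\le20\cdot8^{h_*}$. The ranges $[n_h,n_{h+1})$ for $h<h_*$, together with $[n_{h_*},r]$, cover $1,\dots,r$. In range $h$, we have $j\le20\cdot8^h$ and $d_j\le d_{n_h}$. This range therefore contributes at most $55\cdot16^hd_{n_h}^2$ to $\sum j^{1/3}d_j^2$. As $3/440>1/150$, (2) follows.

*Variance.* Optimality under rescaling of $Y$ gives $\operatorname{Tr}(YDY^\top)=\|N\|^2=\Psi_k$. Together with Lemma 1, this yields

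$$\frac{\Psi_k}{d_1}\le\|Y\Pi_m\|^2\le\sum_{j\le m}g_j\le\min\big(\sqrt k,\;4^{1/3}m^{2/3}\big)\sqrt{\Psi_k}.$$

For bounded $d_1/d_m$, (2) gives $\Psi_k=\Theta(d_1^2\min(k,m^{4/3}))$, which proves (3). ∎

## III. PROOF OF THEOREM 2 – HARD-THRESHOLDING

*Reduction.* Write $\Pi=\Pi_m$ and $K=\frac12Y^\top Y$. Averaging the objective (4) over $Z$ and $-Z$ shows that its inner maximum is at least

$$f(K)=-4\operatorname{Tr}(DK)+\Psi_l(K-\alpha I).$$

By Lemma 3, equality holds for balanced $Y$. The function $\Psi_l$ is nonnegative, convex, invariant under orthogonal conjugation, and monotone in the semidefinite order. It is therefore monotone in the ordered eigenvalues.

Replacing $K\succeq0$ by $\Pi K\Pi$ does not increase any ordered eigenvalue. It strictly increases $\operatorname{Tr}(DK)$ unless $K=\Pi K\Pi$, because $D$ is negative definite on $\ker\Pi$. A single active interneuron gives $\Psi_l(K-\alpha I)\ge[\lambda_{\max}(K)-\alpha]_+^2$, so $f$ is coercive on $K\succeq0$.

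Thus $f$ has a minimizer, and all its minimizers satisfy $K=\Pi K\Pi$. Since $k\ge2m$, any of them is realized by a balanced $Y=(V;-V;0)$ with $V^\top V=K$. Hence (4) has a balanced optimum. Moreover, the $K$ of every optimum minimizes $f$, so $Y=Y\Pi$.

*Upper bound.* For such a $K$, let $E=K-\alpha\Pi=E^+-E^-$ be the decomposition into spectral positive and negative parts. Let $e_j$ be the ordered eigenvalues of $E^+$, and put

$$\Xi=\sum_j j^{1/3}e_j^2,\qquad\Gamma=\sum_j j^{-1/3}d_j^2 .$$

Because $l\ge m^{4/3}$, Theorem 1 gives $\Psi_l(K-\alpha I)\ge\Xi/150$. Compare $K$ with $K-E^+\succeq0$, for which the $\Psi_l$ term vanishes:

$$\Xi/150\le\Psi_l(K-\alpha I)\le4\operatorname{Tr}(DE^+)\le4\sum_j d_je_j\le4\sqrt{\Gamma\,\Xi}.$$

Hence $\operatorname{Tr}(DE^+)\le600\,\Gamma$. Comparing $K$ with $\alpha\Pi$ gives $\operatorname{Tr}(DE)\ge0$. So $\operatorname{Tr}(D\operatorname{abs}(E))\le2\operatorname{Tr}(DE^+)\le1200\,\Gamma$.

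*Lower bound.* Put $\sigma=\sum_j d_j^3$ and compare $K$ with $\alpha\Pi+sD^2\Pi$, where $s\ge0$. By the upper bound in (2),

$$-4\operatorname{Tr}(DE)\le f(K)-f(\alpha\Pi)\le-4s\sigma+7s^2\sigma^{4/3}.$$

Minimizing over $s$ gives $\operatorname{Tr}(D\operatorname{abs}(E))\ge\operatorname{Tr}(DE)\ge\sigma^{2/3}/7$.

Since $Y^\top Y-2\alpha\Pi=2E$, this proves (5). The last assertion follows because both sides of (5) are then of order $m^{2/3}$, and $aI\preceq D\preceq bI$ on the range of $\Pi$. ∎

## IV. PROOF OF THEOREM 3 – EQUALIZATION

The inner maximum over $Z$ contributes $0$ if

$$\|[Yu]_+\|^2\le\beta\|u\|^2\quad\text{for all }u,\tag{S.1}$$

and $+\infty$ otherwise. This is a form of the copositivity constraint of [6]. We must maximize $\operatorname{Tr}(DY^\top Y)$ subject to (S.1).

Adding (S.1) for $u$ and $-u$ gives $Y^\top Y\preceq2\beta I$. Taking $u$ to be a row of $Y$ shows that each row has squared norm at most $\beta$. So $K=Y^\top Y/(2\beta)$ satisfies $0\preceq K\preceq I$ and $\operatorname{Tr}K\le k/2$.

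Choose $\tau=0$ if $p=m$. Otherwise $p=k/2$, and we choose $\tau\in(d_{p+1},d_p)$. In both cases $D-\tau I$ is nonsingular and has exactly $p$ positive eigenvalues. Hence

$$\operatorname{Tr}(DK)\le\operatorname{Tr}\big((D-\tau I)K\big)+\tau p\le\sum_{j\le p}d_j ,$$

with equality throughout only if $K=\Pi_p$. By Lemma 3, every $Y$ satisfying (7) is feasible and attains this bound. Such a $Y$ exists because $k\ge2p$.

Conversely, let $Y$ be optimal, so that $K=\Pi_p$. For $u$ in the range of $\Pi_p$, the inequalities (S.1) for $u$ and $-u$ add up to an equality. Each is therefore an equality. As $Yu=Y\Pi_pu$ for all $u$, Lemma 3 shows that $Y$ is balanced.

If $k=2p$, then $\|Y\|^2=k\beta$, so every row has squared norm $\beta$. Taking $u$ to be a row in (S.1) now shows that distinct rows have nonpositive inner products. By balance, the rows form opposite pairs, and distinct pairs must be orthogonal. ∎

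## V. PROOF OF THEOREM 4 – STABILITY WITH LATERAL INHIBITION

Write $G=YY^\top$. The set $\mathcal O$ is compact because $L_1$ is coercive.

*1. Positivity of $S$.* We have $\nabla L_1=4([G]_+Y-YD)$. On $\mathcal O$, this gives $NY=YD$, so $SY=Y\Lambda=A$ and the state is a fixed point. It also shows that $Y^\top YD$ is symmetric, so $D$ preserves $\ker Y$.

As $n>k$, there is a unit vector $u\in\ker Y$ with $Du=(\lambda_j-\alpha)u$ for some $j$. Replacing $Y$ by $Y+\epsilon bu^\top$ changes $L_1$ by

$$2\epsilon^2\,b^\top(S-\lambda_jI)\,b+O(\epsilon^4).$$

Hence $S\succeq\lambda_nI$. Fix a compact neighborhood $\mathcal U$ of $\mathcal O$ on which $S\succeq\frac12\lambda_nI$. We use $(Y,N)$ as coordinates on $\mathcal U$, where all velocities are bounded.

*2. Dissipation.* Let $\chi_{ij}$ indicate that $N_{ij}>0$. Almost everywhere, $N+\dot N=[G]_+-\chi\circ[G]_-$. Differentiating $SY=A$ gives $S\dot Y=YD-(N+\dot N)Y$. Consequently,

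$$\frac{d}{dt}L_1=-4\langle S\dot Y,\dot Y\rangle-\sum_{ij}\chi_{ij}\frac d{dt}[G_{ij}]_-^2 .$$

Integrate from $t_0$ to $t$, splitting each term into maximal intervals on which $N_{ij}>0$. An interval starting at time $a$ contributes at most $[G_{ij}(a)]_-^2$. If $N_{ij}(a)=0$, then $G_{ij}(a)\ge0$, since otherwise the weight would stay at zero. Thus, while the trajectory remains in $\mathcal U$,

$$L_1(Y(t))+2\lambda_n\int_{t_0}^t\|\dot Y\|^2\le L_1(Y(t_0))+\sum_{N_{ij}(t_0)>0}[G_{ij}(t_0)]_-^2 .\tag{S.2}$$

*3. Stability.* Start within $\delta$ of a point of $\mathcal O$ with Gram matrix $G^*$, and put $t_0=\sqrt\delta$. Up to time $t_0$, we have $|G_{ij}-G^*_{ij}|\le ct_0$ for a constant $c$.

If $G^*_{ij}\le-(c+1)t_0$, then $N_{ij}(0)\le\delta$, and $N_{ij}$ decreases at rate at least $t_0$ until it vanishes. So $N_{ij}(t_0)=0$. All other entries have $[G_{ij}(t_0)]_-=O(t_0)$. The right side of (S.2) is therefore $\min L_1+o(1)$ as $\delta\to0$. Hence $Y$ stays within $o(1)$ of the set of minimizers, and $\int_{t_0}^t\|\dot Y\|^2=o(1)$.

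By (8), the error $e_{ij}=|N_{ij}-[G_{ij}]_+|$ satisfies $\dot e_{ij}\le-e_{ij}+|\dot G_{ij}|$ almost everywhere. By Cauchy–Schwarz it also stays $o(1)$. The trajectory therefore never leaves $\mathcal U$, and $\mathcal O$ is stable.

*4. Attraction.* Since $\int^\infty\|\dot Y\|^2<\infty$, we have $e_{ij}\to0$. Also, the oscillations of $Y$, and hence of $N$ and $A$, over $[t,t+1]$ tend to zero. Integrating $\dot A=YD-NY$ over these intervals shows that every limit point of $Y$ is a critical point of $L_1$.

A $C^1$ semialgebraic function has finitely many critical values. For small $\delta$, (S.2) therefore forces every limit point to be a minimizer. ∎

## VI. PROOF OF THEOREM 5 – THE NUMBER OF INTERNEURONS

### A. Fixed points and Hadamard matrices

The fixed points of (9) satisfy $BB^\top Y=YD$ and $B=[YY^\top B]_+$. By Theorem 3, an optimal one has $Y=(V;-V)$. Write $B^\top Y=UV$, with $U\in\mathbb R^{l\times p}$.

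The second equation says that $B=([U]_+^\top;[U]_-^\top)$. The first then becomes $[U]_+^\top U=VDV^\top=-[U]_-^\top U$, that is,

$$U^\top U=2VDV^\top,\qquad |U|^\top U=0 .\tag{S.3}$$

Conversely, any solution of (S.3) defines an optimal fixed point by these formulas.

The matrix $U$ has rank $p$, and the nonzero columns of $|U|$ are orthogonal to its range. Hence $l\ge p+1$.

Suppose $l=p+1$ and $d_1=\dots=d_p$. Rescale $U$ to have orthonormal columns. Every column of $|U|$ then equals the same unit vector $w$, which spans the complement of the range of $U$. The matrix $[w\ \,U]$ is orthogonal, and all entries of its row $a$ are $\pm w_a$. So $w_a^2=1/(p+1)$, and $\sqrt{p+1}\,[w\ \,U]$ is a Hadamard matrix.

Conversely, change the signs of rows of a Hadamard matrix so that it has the form $[\mathbf 1\ \,H]$. Let $D_p=\operatorname{diag}(d_1,\dots,d_p)$. Then $V=[I\ \,0]$ and $U=H\,(2D_p/(p+1))^{1/2}$ solve (S.3). This proves (a).

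### B. A stable circuit with $2p$ interneurons

Let $\Omega$ be skew-symmetric, with $\Omega_{ij}=1$ for $i<j$. Take

$$V=[I\ \,0],\qquad U=(R;-R),\qquad R=e^{\epsilon\Omega}D_p^{1/2}.$$

These solve (S.3). For small $\epsilon>0$, the matrix $R$ has no zero entries. Its sign matrix $\Sigma$ satisfies $\Sigma_{ii}=1$ and $\Sigma_{ij}=-\Sigma_{ji}$ for $i\ne j$.

Every zero entry of $B$ has a strictly negative drive $(YY^\top B)_{ij}$. From a state at distance $\delta$, these entries vanish in time $O(\delta)$, and they stay zero while the state remains nearby. It suffices to study the smooth dynamics of the remaining variables.

*Coordinates.* Write $Y=(V+W;\,-V+W)$. Interneuron $(a,\pm)$ contacts principal neuron $(i,\pm\Sigma_{ai})$, with a weight that we write as $\Sigma_{ai}(R_{ai}\pm Q_{ai})$. Here $V,W,R,Q$ are variables, and $W=0$, $Q=0$ at the fixed point. The interneuron activities are $\pm Z_o+Z_e$, where

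$$\begin{pmatrix}Z_o\\Z_e\end{pmatrix}=\mathcal B\begin{pmatrix}V\\W\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}R&\Sigma\circ Q\\Q&\Sigma\circ R\end{pmatrix}.$$

In these coordinates, $S=\alpha I+\mathcal B^\top\mathcal B$ and

$$\dot R=Z_oV^\top+\Sigma\circ(Z_eW^\top)-R,\qquad\dot Q=Z_eV^\top+\Sigma\circ(Z_oW^\top)-Q .$$

*Linearization.* At the fixed point, $S$ is block diagonal, with blocks $\Lambda_p=\alpha I+D_p$ and $S_e=\alpha I+|R|^\top|R|$. As $\epsilon\to0$, $S_e\to\Lambda_p$.

The last $n-p$ columns of $Y$ decouple. They give eigenvalues $\lambda_j/s-1$, where $j>p$ and $s$ is an eigenvalue of $S$. These are negative for small $\epsilon$.

Let $V_1$ and $W_1$ be the first $p$ columns of $\delta V$ and $\delta W$, and let $a_o$ and $a_e$ be the corresponding perturbations of $A$. They obey two independent systems:

$$a_o=\Lambda_pV_1+\delta R^\top R+R^\top\delta R,\qquad\dot a_o=V_1\Lambda_p-a_o,\qquad\delta\dot R=R(V_1+V_1^\top);$$

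$$a_e=S_eW_1+(\Sigma\circ Q)^\top R+|R|^\top Q,\qquad\dot a_e=W_1\Lambda_p-a_e,\qquad\dot Q=|R|W_1+\Sigma\circ(RW_1^\top).$$

Replacing $\delta R$ by $e^{\epsilon\Omega}\delta R$ makes the first system independent of $\epsilon$. In the second, let $\epsilon\to0$ with $\Sigma$ fixed. Both systems then take the form of the second with $R=|R|=D_p^{1/2}$ and $S_e=\Lambda_p$, except that the first has all signs $\Sigma_{ij}=1$.

In this form, entry $(i,j)$ interacts only with entry $(j,i)$. A diagonal entry has characteristic polynomial $\lambda_i\mu^2+4d_i\mu+4d_i$, whose roots have negative real parts.

For $i<j$, put $\kappa=d_i+d_j$ and $\gamma=\Sigma_{ij}d_i+\Sigma_{ji}d_j$. Then

$$a_{ij}=\lambda_iW_{ij}+\theta_{ij},\qquad\dot\theta_{ij}=\kappa W_{ij}+\gamma W_{ji},\qquad\theta_{ij}=\sqrt{d_i}\,Q_{ij}+\Sigma_{ji}\sqrt{d_j}\,Q_{ji},$$

and likewise with $i$ and $j$ exchanged. Eliminating $Q$ gives the characteristic polynomial

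$$(\lambda_i\mu^2+2d_i\mu+\kappa)(\lambda_j\mu^2+2d_j\mu+\kappa)-\gamma^2(\mu+1)^2 .$$

Set $\omega=4d_id_j\le\kappa^2$ and $b=2\alpha\kappa+\omega$.

1. In the first system, $\gamma=\kappa$. The polynomial is $\mu^2(\lambda_i\lambda_j\mu^2+b\mu+b)$. It has two zero roots and two roots with negative real parts.

2. In the second system, $\gamma^2=\kappa^2-\omega$. The polynomial is
$$\lambda_i\lambda_j\mu^4+b\mu^3+(b+\omega)\mu^2+2\omega\mu+\omega .$$
Its coefficients are positive, so the Routh–Hurwitz criterion reduces to $b^2+2\omega b>4\omega\lambda_i\lambda_j$. This holds because
$$b^2+2\omega b-4\omega\lambda_i\lambda_j=4\alpha^2(\kappa^2-\omega)+4\alpha\kappa\omega+2\omega^2>0 .$$
All roots have negative real parts, and this persists for small $\epsilon>0$.

*Conclusion.* The zero eigenvalue has algebraic multiplicity $p(p-1)$, and all other eigenvalues have negative real parts. The optimal fixed points

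$$V=[O\ \,0],\qquad R=O'D_p^{1/2}O^\top,\qquad O,O'\in O(p),$$

form a manifold of exactly this dimension through our point. Its tangent space is therefore the kernel of the Jacobian, and the zero eigenvalue is semisimple.

We now apply the principle of linearized stability for manifolds of equilibria [13, Theorem 2.1]. It states that, under these spectral and tangency conditions, the point is stable and nearby solutions converge exponentially to points of the manifold. This proves (b).

### C. Instability with fewer interneurons

Column $p+1$ of $A$ satisfies exactly

$$\dot a=Ha,\qquad H=\lambda_{p+1}S^{-1}-I .$$

If $l<k$, then $S$ has least eigenvalue $\alpha$. At an optimal fixed point, $a=0$, and the symmetric matrix $H=H_*$ has top eigenvalue $\lambda_{p+1}/\alpha-1>0$.

Choose $\nu>0$ below this eigenvalue and above all the others. Let $J$ equal $I$ on the top eigenspace and $-I$ on its orthogonal complement, so that $J(H_*-\nu I)\succ0$. In a fixed neighborhood of the fixed point, $\phi=a^\top Ja$ satisfies

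$$\dot\phi-2\nu\phi=2a^\top J(H-\nu I)a\ge0 .$$

There are states with $\phi>0$ arbitrarily close to the fixed point. Along their trajectories, $\phi$ grows exponentially until they leave the neighborhood. This proves (c). ∎
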